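# How fast can the IR hybrid conjugate gradient method converge under exact line search?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the hybrid conjugate gradient method IR of Abdullahi and Ahmad with exact line search. On a strictly convex quadratic, every run either stops within two steps or satisfies $\|g_k\|\ge K^{-k^2/8}e^{-o(k^2)}$, where $K$ is the Kantorovich constant of the Hessian. The bound extends to smooth strongly convex functions with Lipschitz Hessian, under a condition on the first two steps. The exponent $k^2$ cannot be lowered: for an open set of Hessians in three variables and an open set of starting points, the method never terminates and $\|g_k\|=e^{-(c+o(1))k^2}$ with $c>0$. If the first direction may differ from $-g_0$, the dependence on $K$ is also correct for large $K$, up to replacing $1/8$ by $1/27$.

**Keywords:** Unconstrained optimization, hybrid conjugate gradient method, lower bound, superlinear convergence, exact line search

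## INTRODUCTION

For a smooth function $f:R^n\to R$ with gradient $g$, a conjugate gradient (CG) method approaches the problem

$$\min\{f(x):x\in R^n\}\tag{1}$$

through the iteration

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_k=-g_k+\beta_kd_{k-1},\tag{2}$$

where $g_k=g(x_k)$. Abdullahi and Ahmad (2017) introduced the coefficient

$$\beta_k^{IR}=\frac{\|g_k\|^2-\max\left\{0,\frac{\|g_k\|}{\|g_{k-1}\|}g_k^Tg_{k-1}\right\}}{\max\{d_{k-1}^T(d_{k-1}-g_k),\ d_{k-1}^T(g_k-g_{k-1})\}}.\tag{3}$$

It switches among three earlier formulas and a fourth that they designed for the hybrid,

$$\beta_k^{New}=\frac{\|g_k\|^2}{d_{k-1}^T(d_{k-1}-g_k)}.\tag{4}$$

Their convergence theorem gives $\liminf\|g_k\|=0$ under the strong Wolfe conditions, without a rate. We ask how far this conclusion can be strengthened when the step-length is exact,

$$\alpha_k=\arg\min_{\alpha>0}f(x_k+\alpha d_k).\tag{5}$$

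On a strictly convex quadratic, such a step satisfies the strong Wolfe conditions whenever the sufficient decrease constant is at most $1/2$.

Worst-case results, such as those of Das Gupta et al. (2023) for the classical formulas, describe the slowest runs of a method. Our question concerns the fastest runs. With exact steps, the classical methods terminate on quadratics (Hestenes and Stiefel, 1952), and with restarts they converge $n$-step quadratically near a nondegenerate minimizer (Cohen, 1972). When termination is lost, the classical results in Table 1 leave only linear convergence. The closest to our work is the theorem of Powell (1976), which strengthened an example of Crowder and Wolfe (1972).

**Table 1** Nonterminating runs on strictly convex quadratics under exact line search

| Method | Fastest convergence | References |
|---|---|---|
| Steepest descent | Linear | Akaike (1959) |
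| CG restarted every $s$ steps | Linear | Forsythe (1968) |
| CG with an arbitrary downhill first direction | Linear | Powell (1976) |
| IR | $e^{-\Theta(k^2)}$ | Theorems 1 and 2 |

Related questions have recently been studied for gradient methods with delayed step-lengths. Li, Jiang and Hong (2026) gave linear lower bounds for the Barzilai–Borwein method on open sets of quadratics, while Gu (2026) obtained doubly exponential convergence for cyclic steepest descent. These results do not apply to Eq. (3), for which we know of no published rate estimate.

We show that IR obeys a different alternative from Powell's. On a quadratic it cannot terminate after the second step, and the number of correct digits in an infinite run grows at most like $k^2$. This growth does occur. An example is $f(x)=\frac12x^TAx$ with

$$A=\mathrm{diag}(1,\kappa,\kappa+\tfrac12),\qquad g_0=(1,1,\zeta),$$

where $\kappa$ is large and then $\zeta\ne0$ is small. In these runs the hybrid reduces to $\beta_k^{New}$.

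Section 2 states the algorithm and derives a recurrence for the inner product of consecutive gradients. Section 3 proves the lower bound. Section 4 constructs the examples that show its sharpness.

## ALGORITHM AND ITS LOSS OF ORTHOGONALITY

**Algorithm 1**

1. Choose $x_0$, and put $d_0=-g_0$ and $k=0$. Stop if $g_0=0$.
2. Take $\alpha_k$ from Eq. (5) and put $x_{k+1}=x_k+\alpha_kd_k$.
3. Stop if $g_{k+1}=0$.
4. Form $d_{k+1}$ from Eq. (2) and Eq. (3), increase $k$ by one, and return to 2.

**Assumption 1.** The function $f$ is twice continuously differentiable, and there are constants $0<\mu\le L$ and $M\ge0$ such that, for all $x,y$,

I. $\mu I\preceq\nabla^2f(x)\preceq LI$;

II. $\|\nabla^2f(x)-\nabla^2f(y)\|\le M\|x-y\|$.

Quadratics correspond to $M=0$. Let $x^*$ be the minimizer, let $A=\nabla^2f(x^*)$, and put

$$K=\frac{(\lambda_{\max}(A)+\lambda_{\min}(A))^2}{4\lambda_{\max}(A)\lambda_{\min}(A)}.$$

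Write $r_k=\|g_k\|$, and let $t_k$ be the tangent of the angle between $d_k$ and $-g_k$. Let $H_k$ be the mean Hessian on $[x_k,x_{k+1}]$, so that $g_{k+1}-g_k=\alpha_kH_kd_k$. For $k\ge1$ put

$$\omega_k=1-\max\left\{0,\frac{g_k^Tg_{k-1}}{r_kr_{k-1}}\right\},\qquad \eta_k=\frac{\omega_k}{1+t_{k-1}^2}.$$

In this section and the next, $c$ and $C$, with or without indices, are positive constants depending only on $\mu$ and $L$.

**Lemma 1.** *Let Assumption 1 hold and $g_k\ne0$. Then $g_k^Td_k=-r_k^2$, $\|d_k\|^2=(1+t_k^2)r_k^2$ and $c\le\alpha_k\le C$. For $k\ge1$,*

$$\beta_k^{IR}=\frac{\omega_kr_k^2}{\|d_{k-1}\|^2}=\frac{\eta_kr_k^2}{r_{k-1}^2},\qquad c_0\le\eta_k\le1,\qquad c\frac{r_k}{r_{k-1}}\le t_k\le\frac{r_k}{r_{k-1}}.\tag{6}$$

*Moreover, $r_j\le Cr_k$ for $j\ge k$, $\|H_k-A\|\le CMr_k$, and $r_k\to0$ in an infinite run.*

**Proof.** Exact line search gives $g_k^Td_{k-1}=0$. Hence $g_k^Td_k=-r_k^2$ and $\|d_k\|^2=(1+t_k^2)r_k^2$. The denominator in Eq. (3) is therefore $\max\{\|d_{k-1}\|^2,r_{k-1}^2\}=\|d_{k-1}\|^2$. This proves the formula for $\beta_k^{IR}$ and shows that $t_k=\omega_kr_k/\|d_{k-1}\|$.

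The function values decrease, and

$$2\mu(f(x_k)-f(x^*))\le r_k^2\le2L(f(x_k)-f(x^*)).$$

Thus $r_j\le Cr_k$ for $j\ge k$, and so $t_k\le C$. Since $g_{k+1}\perp d_k$,

$$|g_{k+1}^Tg_k|\le r_{k+1}r_k\frac{t_k}{\sqrt{1+t_k^2}}.\tag{7}$$

It follows that $\omega_k\ge c$, which completes Eq. (6).

The bounds on $\alpha_k$ follow from $\alpha_k=r_k^2/(d_k^TH_kd_k)$. The bound on $H_k-A$ follows from $\|x_j-x^*\|\le r_j/\mu$ for $j=k,k+1$. Finally, each step reduces $f$ by at least $r_k^2/(2L(1+t_k^2))$, so $r_k\to0$. ∎

In the spirit of Powell (1976), we follow the failure of an orthogonality relation of the linear CG method. Define

$$J_k=-\frac{g_{k+1}^Tg_k}{\alpha_kr_k^2},\qquad R_k=\frac{r_k}{r_{k-2}}.$$

**Lemma 2.** *Let Assumption 1 hold, $k\ge1$ and $g_k\ne0$. Then $|J_k|\le CR_{k+1}$ and*

$$J_k=\eta_kJ_{k-1}+\frac{\eta_k(1-\eta_k)r_k^2}{\alpha_{k-1}r_{k-1}^2}+E_k,\qquad |E_k|\le CMr_k.\tag{8}$$

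*For $k\ge2$,*

$$J_k\ge\eta_kJ_{k-1}+c_1R_k^2-C_1M^2r_{k-2}^2.\tag{9}$$

**Proof.** The bound on $|J_k|$ follows from Eq. (6) and Eq. (7). Using $g_{k+1}\perp d_k$ and $g_k\perp d_{k-1}$, we get

$$g_{k+1}^Tg_k=\beta_kg_{k+1}^Td_{k-1}=\beta_k\alpha_kd_k^TH_kd_{k-1}.$$

Hence $J_k=-\eta_kd_k^TH_kd_{k-1}/r_{k-1}^2$. Replacing $H_k$ by $H_{k-1}$ changes this expression by at most $CMr_k$. Also,

$$\alpha_{k-1}d_k^TH_{k-1}d_{k-1}=d_k^T(g_k-g_{k-1})=g_k^Tg_{k-1}-(1-\eta_k)r_k^2.$$

This proves Eq. (8).

For $k\ge2$ we have $1-\eta_k\ge t_{k-1}^2/(1+t_{k-1}^2)\ge c\,r_{k-1}^2/r_{k-2}^2$. The middle term of Eq. (8) is therefore at least $2c_1R_k^2$ for a suitable $c_1$. Since

$$|E_k|\le CMr_{k-2}R_k\le c_1R_k^2+C_1M^2r_{k-2}^2,$$

Eq. (9) follows. ∎

## LOWER BOUND

**Theorem 1.** *Let Assumption 1 hold. There is $C_0=C_0(\mu,L)$ with the following property. If a run of Algorithm 1 satisfies*

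$$\|g_2\|^2>C_0M\|g_0\|^3,\tag{10}$$

*then it never terminates, $\beta_k^{IR}=\beta_k^{New}$ for all $k\ge3$, and*

$$\liminf_{k\to\infty}\frac{\ln\|g_k\|}{k^2}\ge-\frac{\ln K}{8}.\tag{11}$$

*In particular, on a strictly convex quadratic these conclusions hold for every run that does not stop within two steps.*

**Proof.** Put $\tau=Mr_0$ and $D_k=C_1M^2r_{k-2}^2$. Eq. (10) says that $R_2^2>C_0\tau$. Since $R_2\le C$, we can make $\tau$ as small as required by taking $C_0$ large. We prove by induction that

$$J_k\ge\frac{c_1}{2}R_k^2>0,\qquad D_{k+1}\le\frac{c_0}{2}J_k\qquad(k\ge2).\tag{12}$$

Since $J_0=0$, Eq. (8) gives $J_1\ge-C\tau$. For large $C_0$, Eq. (9) then gives

$$J_2\ge c_1R_2^2-C\tau\ge\frac{c_1}{2}R_2^2>\frac{c_1C_0}{2}\tau.$$

As $D_3\le C\tau^2$, Eq. (12) holds for $k=2$.

Suppose that it holds for some $k$. Then $J_k>0$ forces $g_{k+1}\ne0$, and Eq. (9) yields

$$J_{k+1}\ge\frac{c_0}{2}J_k+c_1R_{k+1}^2.$$

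This gives the first inequality for $k+1$. It also shows that $R_k^2\le CJ_{k+1}$, so

$$D_{k+2}=C_1M^2r_{k-2}^2R_k^2\le CM^2r_{k-2}^2J_{k+1}\le C\tau^2J_{k+1}.\tag{13}$$

The second inequality follows for small $\tau$, and the induction is complete.

Thus the run is infinite and $g_{k+1}^Tg_k<0$ for $k\ge2$. Consequently $\omega_k=1$ and $\beta_k^{IR}=\beta_k^{New}$ for $k\ge3$. Since $r_k\to0$, Eq. (13) also shows that $D_{k+1}=o(J_k)$. Eq. (9) now gives

$$J_{k+1}\ge(1-o(1))\frac{J_k}{1+t_k^2}.\tag{14}$$

Put $y_k=g_{k+1}-g_k$. For $k\ge2$ we have $d_k^Ty_k=r_k^2$ and

$$\|y_k\|^2\ge r_k^2+r_{k+1}^2\ge r_k^2(1+t_{k+1}^2).$$

The Kantorovich inequality and $H_k\to A$ imply

$$(1+t_k^2)(1+t_{k+1}^2)\le\frac{\|d_k\|^2\|H_kd_k\|^2}{(d_k^TH_kd_k)^2}\le K+o(1).\tag{15}$$

By Eq. (14) and Eq. (15), $\ln J_k\ge-\frac k2\ln K-o(k)$. Since $J_{k-1}\le CR_k$, we obtain

$$\ln r_k-\ln r_{k-2}\ge-\frac k2\ln K-o(k).$$

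Summing over indices of the same parity proves Eq. (11). ∎

For these runs, no estimate $r_{k+p}=O(r_k^{1+\nu})$ with fixed $p\ge1$ and $\nu>0$ can hold, since it would force doubly exponential decay. In particular, $n$-step quadratic convergence is excluded.

**Remark 1.** Let $v$ have nonzero components in at least three eigenspaces of $A$, and let $x_0=x^*+sv$. On the quadratic model the first two steps are linear CG steps, which cannot annihilate three such components. Hence $r_2/r_0$ has a positive limit as $s\to0$, and Eq. (10) holds for all small $s>0$. So, when $A$ has at least three distinct eigenvalues, Theorem 1 applies near $x^*$ along almost every ray.

**Remark 2.** For a quadratic, we may follow Powell and free the first direction. Call $(x_0,d_0)$ *admissible* if $g_0^Td_0=-r_0^2<0$ and $g_1^Tg_0\le0$. The standard start is admissible. Lemmas 1 and 2 hold for admissible starts, with constants that may also depend on $t_0$. Since $J_0\ge0$ and $E_k=0$, Eq. (8) gives $J_k\ge0$ throughout. Therefore $\beta_k^{IR}=\beta_k^{New}$ for all $k\ge1$, and the same proof gives Eq. (11) whenever $g_2\ne0$.

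## SHARPNESS OF THE LOWER BOUND

In this section $n=3$ and

$$A=\mathrm{diag}(\lambda_1,\lambda_2,\lambda_3)=\mathrm{diag}(1,\kappa,\ell),\qquad \ell=\kappa+\gamma,\quad\kappa>1,\quad\gamma>0.$$

We put $B=\mathrm{diag}(1,\kappa)$ and split vectors into a planar part and a third component. On the quadratic with Hessian $A$, the iteration with $\beta_k^{New}$ reads

$$d_k=-g_k+\frac{\|g_k\|^2}{\|d_{k-1}\|^2}d_{k-1},\qquad g_{k+1}=g_k-\frac{g_k^Td_k}{d_k^TAd_k}Ad_k,\tag{16}$$

and $t_k=r_k/\|d_{k-1}\|$.

Our examples repeat a pattern of three steps. One step nearly removes the third component of the gradient, and the next two nearly remove the planar part. We must show that these cancellations become geometrically more accurate from one cycle to the next.

To compute the remainders we use the functions

$$Q_i(g,w)=\lambda_i\sum_{j\ne i}\frac{(g^{(i)}w^{(j)}-g^{(j)}w^{(i)})^2}{\lambda_i-\lambda_j}-\|w\|^2(g^{(i)})^2,\qquad \Phi_i(g,w)=Q_i(g,w)-g^{(i)}w^{(i)}.$$

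They are modelled on the Uhlenbeck integrals of the Neumann system and its discrete versions (see Moser and Veselov, 1991). Let $Q$ and $\Phi$ be the corresponding vectors, and put $F_k=\Phi(g_k,d_k/r_k^2)$.

**Lemma 3.** *Along Eq. (16), $F_k=\Phi(g_k,d_{k-1}/\|d_{k-1}\|^2)$ and*

$$F_k=\frac{F_{k-1}}{1+t_{k-1}^2}-t_{k-1}^2t_k^2\,Q\!\left(\frac{g_k}{r_k},\frac{d_{k-1}}{\|d_{k-1}\|}\right).\tag{17}$$

**Proof.** We first check that two substitutions preserve $\Phi$.

*Case I.* Let $g^Tw=0$, and replace $w$ by $w-g/\|g\|^2$. The sum in $Q_i$ does not change, and the changes in the other two terms of $\Phi_i$ cancel.

*Case II.* Let $g^Tw=-1$, and replace $g$ by $\hat g=g+sAw$, where $s=1/(w^TAw)$. Then $g^{(i)}w^{(j)}-g^{(j)}w^{(i)}$ increases by $s(\lambda_i-\lambda_j)w^{(i)}w^{(j)}$. The sum in $Q_i$ therefore increases by

$$2sw^{(i)}\left(g^{(i)}\|w\|^2+w^{(i)}\right)+s^2(w^{(i)})^2\left(\lambda_i\|w\|^2-1/s\right).$$

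After multiplication by $\lambda_i$, this equals

$$\|w\|^2\left((\hat g^{(i)})^2-(g^{(i)})^2\right)+w^{(i)}(\hat g^{(i)}-g^{(i)}),$$

so $\Phi_i$ is unchanged.

Case I gives the first assertion. With $w=d_{k-1}/\|d_{k-1}\|^2$, Case II gives $F_{k-1}=\Phi(g_k,(1+t_{k-1}^2)w)$. Since $Q$ is homogeneous of degree two in each argument,

$$\frac{F_{k-1}}{1+t_{k-1}^2}=F_k+t_{k-1}^2Q(g_k,w).$$

As $r_k\|w\|=t_k$, this is Eq. (17). ∎

Eq. (16) commutes with a common scaling of $g$ and $d$, and with sign changes of the coordinates. By these operations, an orthogonal pair $(d_{k-1},g_k)$ with $d_{k-1}^{(1)}d_{k-1}^{(2)}g_k^{(3)}\ne0$ takes the form

$$d_{k-1}=(u,-\varepsilon u^Tp),\qquad g_k=(\varepsilon^2p,\varepsilon),\tag{18}$$

where $u,p\in R^2$, $\|u\|=1$ and $u_1,u_2,\varepsilon>0$. Define

$$q=p+\frac{B(u-p)}{\ell},\qquad m=\frac{\kappa^2u_2^2}{u_1^2},\qquad X=-\ell u_1q_1,\qquad Y=-\ell\kappa u_2q_2.\tag{19}$$

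We call $z=(m,X,Y)$ and $\varepsilon$ the *coordinates at index $k$*. They determine $u$, $q$ and $p$.

For $z\in(0,\infty)^3$ define $T(z)=(m^+,X^+,Y^+)$ by

$$m^+=\frac{mX^2}{Y^2},\qquad X^+=\frac{X+(\ell-1)a}{\Gamma}+b,\qquad Y^+=\frac{Y-\kappa\gamma a}{\Gamma}+bm^+,\tag{20}$$

where

$$h=\frac{\kappa-1}{\kappa+m^+},\qquad a=\frac{hX^2(\kappa^2+m)}{\ell^2\kappa^2},\qquad b=\frac{h^2\kappa^2m^+}{\kappa^2+m^+},$$

$$\Gamma=\frac{\ell^2\left(\gamma+\frac{(\ell-1)Y}{\kappa X}\right)^2}{h^2(1+m^+)(\kappa^2+m)},\qquad \chi(z)=\frac{\Gamma}{1+h^2m^+}.\tag{21}$$

**Lemma 4.** *Fix $\kappa$ and $\gamma$, let $z$ range over a compact subset of $(0,\infty)^3$, and let $\varepsilon$ be small. The map from $(z,\varepsilon)$ to the coordinates $(z',\varepsilon')$ at index $k+3$ extends analytically across $\varepsilon=0$, and*

$$z'=T(z)+O(\varepsilon^2),\qquad \varepsilon'=\varepsilon\left(\sqrt{\chi(z)}+O(\varepsilon^2)\right).\tag{22}$$

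*Moreover, $g_{k+1}^Tg_k<0$ and*

$$r_{k+1}=\Theta(\varepsilon r_k),\qquad r_{k+2}=\Theta(\varepsilon r_k),\qquad r_{k+3}=\Theta(\varepsilon^2r_k).\tag{23}$$

**Proof.** We write $\doteq$ to mean that each component, divided by its displayed power of $\varepsilon$, is analytic in $(z,\varepsilon^2)$ and has the displayed value at $\varepsilon=0$.

*Step 1: the first step.* We have $\beta_k\doteq\varepsilon^2$, $d_k\doteq(\varepsilon^2(u-p),-\varepsilon)$ and $\alpha_k\doteq1/\ell$. The third component of $g_{k+1}$ is determined by $g_{k+1}\perp d_k$. Put $N=\|q\|^2$ and $Z=q^T(u-p)+N$. Then

$$g_{k+1}\doteq(\varepsilon^2q,\ \varepsilon^3(Z-N)),\qquad \beta_{k+1}\doteq\varepsilon^2N,\qquad d_{k+1}\doteq(-\varepsilon^2q,\ -\varepsilon^3Z).$$

In particular,

$$g_{k+1}^Tg_k\doteq\varepsilon^4q^Tu=-\varepsilon^4(X+Y/\kappa)/\ell<0.$$

Eq. (19) also gives

$$Z=q^T(\ell I-B)^{-1}(\ell u-Bq),\qquad \frac{q_1^2}{q_2^2}=m^+,\qquad hq_1^2=a.$$

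*Step 2: the next two steps.* To leading order, the planar parts perform two linear CG steps with matrix $B$ and initial gradient $q$. These steps have

$$\alpha=\frac{N}{q^TBq},\qquad \tilde q=q-\alpha Bq=h(q_1,-m^+q_2),\qquad \beta=\frac{\|\tilde q\|^2}{N}=h^2m^+.$$

The second direction is $\tilde d=-\tilde q-\beta q$. It satisfies $\tilde d^TBq=0$ and $\|\tilde d\|^2=(1+\beta)\|\tilde q\|^2$.

Let $\tilde\alpha$ be the second step-length. Linear CG terminates in the plane and $q_1q_2\ne0$, so its residual polynomial is

$$\pi(\lambda)=(1-\tilde\alpha\lambda)(1-\alpha\lambda)-\tilde\alpha\beta\lambda=(1-\lambda)(1-\lambda/\kappa).$$

In particular, $\alpha\tilde\alpha=1/\kappa$. The planar part of $g_{k+3}/\varepsilon^2$ is analytic in $\varepsilon^2$ and vanishes at $\varepsilon=0$. Hence the planar part of $g_{k+3}$ is $\varepsilon^4$ times an analytic function.

Applying the same two steps to the third components gives $g_{k+3}^{(3)}\doteq\varepsilon^3G$, where

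$$G=(1-\tilde\alpha\ell)\big((1-\alpha\ell)Z-N\big)-\tilde\alpha\beta\ell Z=\pi(\ell)Z+(\tilde\alpha\ell-1)N.$$

Now

$$\pi(\ell)\,q^T(\ell I-B)^{-1}Bq=\frac{\ell\,q^TBq}{\kappa}-N=(\tilde\alpha\ell-1)N.$$

Therefore

$$G=\ell\pi(\ell)\,q^T(\ell I-B)^{-1}u=-\frac1\kappa\left(\gamma X+\frac{\ell-1}{\kappa}Y\right)\ne0.$$

It follows that the new coordinates are analytic and that Eq. (23) holds. Since $\|\tilde q\|^2=h^2(1+m^+)q_1^2$, we have $G^2/\|\tilde q\|^2=\Gamma$. Thus

$$\varepsilon'\doteq\varepsilon|G|/\|\tilde d\|=\varepsilon\sqrt\chi.$$

Up to signs, the new vector $u$ has leading value $u^+=\tilde d/\|\tilde d\|$. The relation $\tilde d^TBq=0$ then gives $m'\doteq m^+$.

*Step 3: the remaining coordinates.* Substituting Eq. (18) into the first formula of Lemma 3 gives

$$F_k^{(i)}\doteq-\varepsilon^2u_i\left(\frac{\lambda_iu_i}{\ell-\lambda_i}+p_i\right)\qquad(i=1,2),$$

that is,

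$$F_k^{(1)}\doteq\frac{\varepsilon^2X}{\ell-1},\qquad F_k^{(2)}\doteq\frac{\varepsilon^2Y}{\kappa\gamma}.\tag{24}$$

We apply Eq. (17) three times, using

$$t_k^2\doteq\varepsilon^2,\qquad t_{k+1}^2\doteq\varepsilon^2N,\qquad t_{k+2}^2\doteq\beta,\qquad t_{k+3}^2\doteq\varepsilon^2\chi.$$

At index $k+1$, the first two components of $F$ change by $O(\varepsilon^4)$.

At index $k+2$, the arguments of $Q$ tend to the orthonormal planar vectors $\tilde q/\|\tilde q\|$ and $-q/\|q\|$. For these,

$$Q_2=-Q_1=\frac1{\kappa-1}+\frac1{1+m^+}=\frac1{h(1+m^+)}.$$

Since $N\beta=h^2(1+m^+)q_1^2$, the two components change by $\varepsilon^2a$ and $-\varepsilon^2a$, up to $O(\varepsilon^4)$.

At index $k+3$, the arguments tend to $(0,0,\pm1)$ and $(u^+,0)$. For these, $Q_i=-\lambda_i(u_i^+)^2/(\ell-\lambda_i)$ when $i=1,2$. Using Eq. (24) at index $k+3$, we obtain

$$\chi X'\doteq\frac{X+(\ell-1)a}{1+\beta}+\chi\beta(u_1^+)^2,\qquad \chi Y'\doteq\frac{Y-\kappa\gamma a}{1+\beta}+\chi\beta\kappa^2(u_2^+)^2.$$

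Finally, $(1+\beta)\chi=\Gamma$, $\beta(u_1^+)^2=b$ and $\beta\kappa^2(u_2^+)^2=bm^+$. This proves Eq. (22). ∎

A fixed point of $T$ with $\chi<1$ describes cancellations that improve geometrically. We next show that such a point can attract the standard start.

**Theorem 2.** *There is $\kappa_0$ such that, for $\kappa\ge\kappa_0$ and $\frac12\le\gamma\le\frac34$, there is a number $c(\kappa,\gamma)>0$ with the following property. Let $f:R^3\to R$ satisfy Assumption 1, and let the eigenvalues of $\nabla^2f(x^*)$ be proportional to $1,\kappa,\kappa+\gamma$. Then there are a nonempty open set $U$ of unit vectors and $s_0>0$ such that, from every $x_0=x^*+sv$ with $v\in U$ and $0<s<s_0$, Algorithm 1 does not terminate and*

$$\lim_{k\to\infty}\frac{\ln\|g_k\|}{k^2}=-c(\kappa,\gamma).\tag{25}$$

*For a quadratic one may take $s_0=\infty$. Moreover, $c(\kappa,\gamma)\to\frac19\ln\frac2{1+\gamma}$ as $\kappa\to\infty$.*

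**Proof.** After scaling $f$ and rotating the coordinates, $A=\mathrm{diag}(1,\kappa,\ell)$.

*Step 1: the standard start on the quadratic.* Take $g_0=(1,1,\zeta)$ with $\zeta\ne0$ small. By Remark 2, the run obeys Eq. (16). As in Step 2 of Lemma 4,

$$g_2=\big(O(\zeta^2),\ \pi(\ell)\zeta+O(\zeta^3)\big).$$

Since $d_0=-g_0$, we have $F_0=0$ and $t_0=0$, so $F_1=0$. Only the last term of Eq. (17) therefore contributes to $F_2$. By the calculation in Step 3 of Lemma 4, as $\zeta\to0$ the coordinates at index 2 satisfy

$$0<\varepsilon\to0,\qquad z\to z^0=(1,b_1,b_1),$$

where $b_1$ is the value of $b$ at $m^+=1$.

*Step 2: an attracting fixed point.* The map $T$, the function $\chi$ and the point $z^0$ depend analytically on $(1/\kappa,\gamma)$, including at $1/\kappa=0$. There $z^0=(1,1,1)$ and

$$m^+=\frac{mX^2}{Y^2},\qquad X^+=\frac X\Gamma+m^+,\qquad Y^+=\frac Y\Gamma+(m^+)^2,\qquad \Gamma=\frac{(\gamma+Y/X)^2}{1+m^+}.\tag{26}$$

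Put $\rho=2/(1+\gamma)^2\in(0,1)$. The line $m=1$, $X=Y$ is invariant, and on it $X^+=\rho X+1$. Hence the orbit of $z^0$ converges to

$$z^*=\left(1,\frac1{1-\rho},\frac1{1-\rho}\right),\qquad \chi(z^*)=\frac{(1+\gamma)^2}{4}<1.$$

The eigenvalue along the line is $\rho$. In the transverse variables $m-1$ and $(1-\rho)(Y-X)$, the linearization at $z^*$ is

$$\begin{pmatrix}1&-2\\1-\rho&3\rho-2\end{pmatrix}.$$

Its determinant is $\rho$ and its trace is $3\rho-1$. Since $|3\rho-1|<1+\rho$, both eigenvalues lie in the open unit disc.

By the implicit function theorem, this attracting fixed point persists for nearby parameters. The inequality $\chi(z^*)<1$ persists by continuity. So does the convergence of the orbit of $z^0$ within $(0,\infty)^3$, because finitely many iterations bring it into a neighbourhood on which $T$ contracts. Compactness of $[\frac12,\frac34]$ gives $\kappa_0$. We define

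$$c(\kappa,\gamma)=-\tfrac1{18}\ln\chi(z^*),$$

which has the stated limit.

*Step 3: a trapping region for $f$.* Fix $\kappa$, $\gamma$ and $f$. In a suitable norm, choose a closed ball $\mathcal B\subset(0,\infty)^3$ centred at $z^*$ on which $T$ is a contraction and $\chi<1$. Consider a run on $f$ that satisfies Eq. (10). Suppose that at some index $k\ge3$ it has

$$z\in\mathcal B,\qquad 0<\varepsilon\le\varepsilon_0,\qquad r_k\le\varepsilon^4,\tag{27}$$

where $r_k$ is measured before normalization. We claim that, for small $\varepsilon_0$, Eq. (27) also holds at index $k+3$.

By Theorem 1, the run obeys Eq. (16) with $A$ replaced by $H_j$ at step $j$, and $\|H_j-A\|=O(\varepsilon^4)$ for $j\ge k$. Compare three of its steps with three quadratic steps from the same pair. The step map $(g_j,d_j)\mapsto(g_{j+1},d_{j+1})$ is smooth for $d_j\ne0$ and homogeneous of degree one. On the region $\|g_j\|\le2\|d_j\|$, its derivative in $(g_j,d_j)$ is therefore bounded, and its derivative in the matrix is $O(\|d_j\|)$.

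In the units of Eq. (18), the three quadratic directions have norms between constant multiples of $\varepsilon^2$ and $\varepsilon$. The comparison thus stays in that region, and the two runs differ by $O(\varepsilon^5)$. The smallest scale entering the new coordinates is $\varepsilon^4$, that of the planar part of $g_{k+3}$. Hence Eq. (23) remains valid and

$$z'=T(z)+O(\varepsilon),\qquad \varepsilon'=\varepsilon\left(\sqrt{\chi(z)}+O(\varepsilon)\right).\tag{28}$$

For small $\varepsilon_0$ we get $z'\in\mathcal B$, and $\varepsilon'/\varepsilon$ lies in a fixed compact subinterval of $(0,1)$. Also $r_{k+3}=O(\varepsilon^6)\le(\varepsilon')^4$. This proves the claim.

*Step 4: entering the region.* By Steps 1 and 2 and Lemma 4, we can fix $\zeta$ so that the quadratic run has $z\in\operatorname{int}\mathcal B$ and $0<\varepsilon<\varepsilon_0$ at some index $k_0\ge3$. Let $v_0$ be the unit vector along $A^{-1}(1,1,\zeta)$.

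As $(s,v)\to(0,v_0)$, the gradients and directions of the run on $f$ up to index $k_0$, divided by $s$, converge to those of the quadratic run from $v_0$. Hence Eq. (27) holds at $k_0$ for all $v$ near $v_0$ and all small $s$. Eq. (10) holds as well, since $r_2^2=\Theta(s^2)$ and $r_0^3=\Theta(s^3)$. For a quadratic, homogeneity removes the restriction on $s$.

*Step 5: the rate.* Let $(z_j,\varepsilon_j)$, $j\ge1$, be the coordinates at index $k_0+3j$. Then $\varepsilon_j\to0$, and Eq. (28) and the contraction property give $z_j\to z^*$. Thus $\ln\varepsilon_j=\frac j2\ln\chi(z^*)+o(j)$. By Eq. (23),

$$\ln r_{k_0+3j}=2\sum_{1\le i<j}\ln\varepsilon_i+O(j)=\frac{j^2}{2}\ln\chi(z^*)+o(j^2).\tag{29}$$

At the two intermediate indices the logarithm differs by $O(j)$. This proves Eq. (25). ∎

Quadratic examples in every dimension $n>3$ are obtained by repeating eigenvalues, because a run stays in the span of the three spectral projections of $g_0$.

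The constant in Eq. (25) stays bounded as $\kappa$ grows, whereas Eq. (11) allows growth like $\ln K$. For the admissible starts of Remark 2, this growth occurs.

**Theorem 3.** *For every sufficiently large $\kappa$, there are a strictly convex quadratic on $R^3$ with condition number in $[\kappa,2\kappa]$ and an admissible pair $(x_0,d_0)$ from which IR with exact line search does not terminate and*

$$\lim_{k\to\infty}\frac{\ln\|g_k\|}{k^2}=-\frac{\ln K}{27}+O(1).\tag{30}$$

*The term $O(1)$ is bounded independently of $\kappa$.*

**Proof.** *Step 1: a fixed point.* Put $m=\kappa^{2/3}$ and $\gamma=s\kappa^{1/3}$, where $\frac54\le s\le2$. We seek a fixed point of $T$ with $Y=X>0$. Then $m^+=m$, and $h$, $b$ and $\Gamma$ do not depend on $X$. The last two fixed point equations in Eq. (20) are equivalent to

$$a=\frac{\Gamma b(m-1)}{\ell-1+\kappa\gamma},\qquad X=\frac{(\ell-1)a+\Gamma b}{\Gamma-1}.\tag{31}$$

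Define $a$ and $X$ by Eq. (31). As $\kappa\to\infty$, uniformly in $s$,

$$h\to1,\qquad \frac bm\to1,\qquad \Gamma\to s^2,\qquad a\to s,\qquad \frac X\kappa\to\frac{s}{s^2-1}.$$

It remains to make $a$ agree with its definition after Eq. (20). The discrepancy satisfies

$$\frac{hX^2(\kappa^2+m)}{\ell^2\kappa^2}-a\ \longrightarrow\ \frac{s^2}{(s^2-1)^2}-s.$$

The limit is positive at $s=\frac54$ and negative at $s=2$. For large $\kappa$, the intermediate value theorem gives an $s$ for which $z^*=(m,X,X)$ is a fixed point. At this point

$$\chi^*=\chi(z^*)=\frac{\Gamma}{1+h^2m}=\Theta(\kappa^{-2/3})<1.$$

*Step 2: an orbit converging to it.* We use the Lyapunov–Perron construction. Let $S$ be the analytic map $(z,\varepsilon)\mapsto(z',\varepsilon')$ of Lemma 4, with its fixed point $(z^*,0)$ moved to the origin, and put $D=S'(0)$. Choose $\vartheta\in(\sqrt{\chi^*},1)$ different from the moduli of the eigenvalues of $D$. Let $\Pi$ be the spectral projection for the eigenvalues of modulus below $\vartheta$.

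On sequences with finite norm $\sup_j\vartheta^{-j}\|y_j\|$, consider the map

$$(y_j)_{j\ge0}\longmapsto\big((y_{j+1}-S(y_j))_{j\ge0},\ \Pi y_0\big).$$

It is continuously differentiable near zero. Its derivative at zero is invertible, since the linear recurrence is solved uniquely by summing forward on $\operatorname{ran}\Pi$ and backward on $\ker\Pi$. By the inverse function theorem, each small $\xi\in\operatorname{ran}\Pi$ gives an orbit of $S$ that tends to zero and has $y_0=\xi+o(\|\xi\|)$.

By Eq. (22), the coordinate $\varepsilon$ is a left eigenvector of $D$ with eigenvalue $\sqrt{\chi^*}<\vartheta$. It vanishes on $\ker\Pi$, so it cannot vanish on all of $\operatorname{ran}\Pi$. We may therefore choose the orbit with $\varepsilon>0$ initially, and then $\varepsilon>0$ throughout.

*Step 3: the run.* This orbit gives an infinite solution of Eq. (16). If $k$ is its first index, then $g_{k+1}^Tg_k<0$ by Lemma 4, so $(g_k,d_k)$ defines an admissible start. By Remark 2, the IR run from this start is that solution. The calculation in Eq. (29) shows that the limit in Eq. (30) equals

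$$\tfrac1{18}\ln\chi^*=-\tfrac1{27}\ln\kappa+O(1).$$

The condition number is $\ell\in[\kappa,2\kappa]$, so $\ln K=\ln\kappa+O(1)$. ∎

## CONCLUSION

With exact line search on a strictly convex quadratic, the IR method either stops within two steps or gains at most $O(k^2)$ digits in $k$ steps. Under Assumption 1 and Eq. (10), the same limit applies to nonquadratic functions. The convergence theorem of Abdullahi and Ahmad therefore cannot be strengthened to quadratic termination or to a multistep order greater than one.

The exponent $k^2$ is attained on open sets of problems and starting points in three variables. Thus IR can converge superlinearly on a quadratic without terminating, which Powell's theorem rules out for the classical method.

We have not determined the best coefficient of $\ln K$ for admissible starts, which for large $K$ lies between $1/27$ and $1/8$. We also do not know whether the growth in Theorem 3 is possible with $d_0=-g_0$. Runs with inexact step-lengths are not covered.

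## REFERENCES

Abdullahi, I., Ahmad, R. 2017. Global convergence analysis of a new hybrid conjugate gradient method for unconstrained optimization problems. *Malaysian Journal of Fundamental and Applied Sciences*.

Akaike, H. 1959. On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method. *Annals of the Institute of Statistical Mathematics, 11*, 1–16.

Cohen, A. I. 1972. Rate of convergence of several conjugate gradient algorithms. *SIAM Journal on Numerical Analysis, 9*, 248–259.

Crowder, H., Wolfe, P. 1972. Linear convergence of the conjugate gradient method. *IBM Journal of Research and Development, 16*, 431–433.

Das Gupta, S., Freund, R. M., Sun, X. A., Taylor, A. 2023. Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses. arXiv:2301.01530.

Forsythe, G. E. 1968. On the asymptotic directions of the s-dimensional optimum gradient method. *Numerische Mathematik, 11*, 57–76.

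Gu, R. 2026. Doubly exponential convergence of the cyclic steepest descent method for strictly convex quadratics in arbitrary dimensions. arXiv:2609.25800.

Hestenes, M. R., Stiefel, E. 1952. Methods of conjugate gradients for solving linear systems. *Journal of Research of the National Bureau of Standards, 49*, 409–436.

Li, D., Jiang, X., Hong, M. 2026. Barzilai–Borwein fails superlinear convergence on an open set of quadratics for every dimension n ≥ 4. arXiv:2607.21579.

Moser, J., Veselov, A. P. 1991. Discrete versions of some classical integrable systems and factorization of matrix polynomials. *Communications in Mathematical Physics, 139*, 217–243.

Powell, M. J. D. 1976. Some convergence properties of the conjugate gradient method. *Mathematical Programming, 11*, 42–49.
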